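# The Price of a Unique Steady State in a Network of Event-based Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ identical unstable linear Gaussian plants, of spectral radius $\rho$, whose sensors share a collision channel with one slot per sampling period. Under Bianchi's decoupling assumption, the steady states of this network solve a fixed point equation. Thresholds designed for one solution may produce a second solution in which every loop is unstable. We determine the cost of excluding this. For a fixed plant, let $c=2M\log\rho$. As $M\to\infty$, the least error variance $V$ of a design with no unstable solution satisfies
$$\log V=(1+o(1))\sqrt{\rho c/e}\;e^{\sqrt c}.$$
The lower bound covers every local triggering or backoff rule that restarts at each delivery and has persistence probability below one. It is attained by delay-dependent thresholds for which the solution is unique. Without the requirement, $\log V=O(c)$ is possible. With it, a common constant threshold needs $\log V=\Omega(e^c/c)$. We also study the coupled network, with no decoupling assumption. For scalar plants with a common constant threshold and persistence probability, large fixed $c$ and large $M$, the least variance satisfies $\log\log(V/M)=c+O(\log c)$.

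## 1 Introduction

### 1.1 Motivation

Event-based sensors on a shared channel can sustain their own congestion. A collision leaves an estimation error uncorrected, the error grows, and the sensor asks for the channel again.

Ramesh, Sandberg and Johansson [1] analyze such a network using Bianchi's assumption [3], which replaces the other loops by a constant busy channel probability. They give a test for mean square stability and a design in two steps. Event probabilities that pass the test are chosen first. Thresholds that realize them, at the intended busy channel probability, are computed afterwards.

The sensors implement only the thresholds. At a different busy channel probability, the same thresholds produce different event probabilities, and these may also be self-consistent. A design can therefore pass the test and still have a congested steady state with infinite variance. The fixed point equation does not say which solution the network will follow. A guarantee based on that equation alone must cover all of its solutions. We ask how good such a guarantee can be.

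### 1.2 Main Contributions

We consider identical plants with spectral radius $\rho>1$, nondegenerate Gaussian noise, and no retransmissions within a sampling period. We call $c=2M\log\rho$ the *load*.

Our first contribution is a lower bound under Bianchi's assumption. For a fixed plant and growing $M$, a design with no unstable steady state has variance at least
$$\exp\Big((1-o(1))\sqrt{\rho c/e}\;e^{\sqrt c}\Big).$$
The sensors may use different rules, with memory and randomization. We require only that each rule is local, restarts at a delivery, and has persistence probability below one.

Our second contribution is a policy, within the threshold class of [1], that has exactly one steady state and matches the bound, including the constant in the exponent. It also passes the test of [1]. Consequently, the largest network that can be guaranteed a variance $V$ in this sense has $(1+o(1))(\log\log V)^2/(2\log\rho)$ loops. A common constant threshold and persistence probability support at most $(1+o(1))\log\log V/(2\log\rho)$ loops.

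Our third contribution shows that a doubly exponential cost also arises without decoupling. For the coupled network of scalar plants with a common constant threshold and persistence probability, we prove upper and lower bounds of this type at large fixed load and large $M$. We make no claim about general delay-dependent thresholds in the coupled network.

### 1.3 Related Work

The model is that of [1,2]. The conditions under which Bianchi's assumption can support a stability claim are explicitly left aside in [1]. Other designs for control over random access appear in [14–16].

Bistability of ALOHA is classical [4]. The closest antecedent of our question is the work of Kleinrock and Lam [5], who trade throughput and delay against the requirement of a single equilibrium. Uniqueness of Bianchi's fixed point is studied in [6,7], and our argument for excluding asymmetric solutions comes from [7]. Uniqueness is necessary, but not sufficient, for the global stability of the mean field dynamics that justifies decoupling [8,9]. For saturated 802.11 networks, this stability can be obtained with no loss of throughput [9]. Yavascan and Uysal [10] find up to three equilibria for ALOHA with an age threshold. Our policy borrows the silent period after a delivery from that protocol. Metastability under exponential backoff is studied in [11].

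For one loop with independent losses, the critical loss probability $\rho^{-2}$ is well known [12], and threshold policies are optimal for scalar sources [13]. Our lower bound comes from a conflict between two requirements. An unstable plant limits how far its sensor can back off, while a unique equilibrium needs either a strong backoff or a very long silence. We know of no earlier lower bound on control performance that arises from this conflict.

### 1.4 Outline

Section 2 gives the model. Section 3 states the main result and proves the lower bounds, and Section 4 constructs the matching policy. Section 5 treats the coupled network. An example and conclusions are in Sections 6 and 7.

## 2 Problem Formulation

### 2.1 Closed-loop System Model

There are $M\ge2$ loops. We omit the loop index $j$ where possible. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

**Plant:** The state $x_k\in\mathbb R^n$ obeys $x_{k+1}=Ax_k+Bu_k+w_k$. The noises are independent over time and across loops, with law $\mathcal N(0,R_w)$. The least eigenvalue of $R_w$ is $\sigma^2>0$, and $\rho=\rho(A)>1$. We write
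$$h=2\log\rho,\qquad c=Mh.$$

**Observer and Controller:** The estimate $\hat x_k$ equals $x_k$ when a packet is delivered, and $A\hat x_{k-1}+Bu_{k-1}$ otherwise. The control is $u_k=-F\hat x_k$, with $A-BF$ stable. The error is $\tilde x_k=x_k-\hat x_k$.

A *cycle* runs from one delivery to the next. At delay $d$ into an unfinished cycle, the error is $z_d$, where
$$z_0=0,\qquad z_d=Az_{d-1}+w_d,$$
and the noise is indexed from the start of the cycle. We define $z_d$ for all $d\ge0$ and call this sequence the *path* of the cycle.

**Scheduler:** The scheduler declares an event at delay $d$ as a function of $z_1,\dots,z_d$, its earlier events and attempts in the cycle, and private random numbers drawn afresh for each cycle. A *threshold policy*, as in [1], declares an event when $|z_d|>\Delta_d$.

**Contention Resolution:** Each event independently becomes a transmission attempt with persistence probability $p_\alpha\in(0,1)$. An attempt is delivered and acknowledged if no other sensor attempts in the same slot.

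A *design* specifies a scheduler and a persistence probability for each loop.

We need two estimates on the path. For $d\ge1$, the covariance of $z_d$ has an eigenvalue of at least $\sigma^2\|A^{d-1}\|^2\ge\sigma^2e^{h(d-1)}$. Projecting on the corresponding eigenvector gives
$$\mathbf P(|z_d|\le t)\le \frac t\sigma\, e^{-h(d-1)/2}.\tag{1}$$
The same eigenvalue bound and the Jordan form of $A$ give a constant $C_A$, depending only on the plant, such that
$$\sigma^2e^{h(d-1)}\le \mathbf E|z_d|^2\le C_A\,d^{2n}e^{hd}.\tag{2}$$

### 2.2 Network Interaction Model

**Assumption 2.1 (Bianchi's Assumption [1,3]).** Each attempt of loop $j$ succeeds independently with a constant probability $q_j$. These probabilities satisfy
$$q_j=\prod_{i\ne j}\big(1-\tau_i(q_i)\big),\qquad 1\le j\le M,\tag{3}$$
where $\tau_i(q_i)$ is the steady state attempt probability per slot of loop $i$.

Let $N_d$ be the number of attempts that a sensor makes at delays $1,\dots,d$ if all of them fail. The joint law of $(z_d,N_d)$ does not depend on $q$. Given these variables, the cycle survives delay $d$ with probability $(1-q)^{N_d}$. The mean cycle length, attempt probability and error variance are therefore
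$$\ell(q)=\sum_{d\ge0}\mathbf E(1-q)^{N_d},\qquad \tau(q)=\frac1{q\,\ell(q)},\qquad V(q)=\frac1{\ell(q)}\sum_{d\ge0}\mathbf E\big[|z_d|^2(1-q)^{N_d}\big].\tag{4}$$
If $\ell(q)=\infty$, we set $\tau(q)=0$ and $V(q)=\infty$. In all cases $\tau(q)\le p_\alpha$.

The idle state probabilities of [1] are $\pi_{(I,d)}=\mathbf E(1-q)^{N_d}/\ell(q)$. The stability test of that paper is
$$\limsup_{d\to\infty}\frac{\pi_{(I,d+1)}}{\pi_{(I,d)}}<\frac1{1+\rho^2}.\tag{5}$$

**Definition 2.1.** A *steady state* is a solution $q\in(0,1]^M$ of (3). Its *variance* is $\max_jV_j(q_j)$. A design is *safe* if it has a steady state and all its steady states have finite variance. We let $V_M^*$ be the infimum of the variance over all safe designs and all their steady states.

**Example 2.1 (Without Safety).** Let every sensor be silent at delays $d<L$ and declare an event at all later delays. Then $\tau(q)=1/(q(L-1)+1/p_\alpha)$. Put $\kappa=e^{-h}/4$, $p_\alpha=1-\kappa$ and $L=1+\lceil2M/\kappa\rceil$.

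The map $q\mapsto(1-\tau(q))^{M-1}$ sends $[1-\kappa,1]$ into itself, so it has a fixed point there. At this steady state an event is lost with probability at most $e^{-h}/2$. Hence (2) gives $\log V=O(M)$ for a fixed plant.

## 3 Variance Analysis

In Sections 3 and 4, Assumption 2.1 holds, the plant is fixed, and asymptotic notation refers to $M\to\infty$.

### 3.1 Main Result: The Least Variance of a Safe Design

**Theorem 3.1.** Consider the network of Section 2 under Assumption 2.1, and let
$$\Gamma=\sqrt{\rho c/e}\;e^{\sqrt c}.$$
For every $\varepsilon\in(0,1)$, the following hold for all sufficiently large $M$.

1. If a design has a steady state of variance at most $e^{(1-\varepsilon)\Gamma}$, then it has another steady state in which every loop has infinite variance.
2. There is a threshold policy with finite positive thresholds, and a persistence probability, both common to all loops, for which (3) has exactly one solution. This solution satisfies (5) and has variance at most $e^{(1+\varepsilon)\Gamma}$.

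In particular, $\log V_M^*=(1+o(1))\Gamma$.

Part 1 is proved in Section 3.4 and part 2 in Section 4.

**Remark 3.1 (Origin of the Square Root).** The proof follows a simple outline. A variance near $e^{hL}$ forces cycles of mean length at most about $L$. Attempts then collide with probability at least about $M/L$. To remain stable, a sensor must retry at intervals of at most about $T=h^{-1}\log(L/M)$.

If all sensors retry at that rate, an attempt succeeds with probability about $e^{-M/T}$. This congestion sustains itself unless $L/M$ exceeds roughly $e^{M/T}$. Thus safety requires $\log(L/M)\gtrsim c/\log(L/M)$.

### 3.2 Finite Variance Forces Frequent Attempts

A scheduler could try to save attempts by remaining silent when the error is small. The first lemma limits this saving.

**Lemma 3.2.** For $d\ge1$ and any random variable $W\in[0,1]$,
$$\mathbf EW\le\Big(\frac{8\,\mathbf E[W|z_d|^2]}{\sigma^2}\Big)^{1/3}e^{-h(d-1)/3}.$$

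*Proof.* Let $s=\sigma e^{h(d-1)/2}$. By (1), $\mathbf E[W|z_d|^2]\ge t^2(\mathbf EW-t/s)$ for every $t\ge0$. Take $t=s\,\mathbf EW/2$. ∎

Define
$$\Psi(L)=\frac{\sigma^2e^{h(L-2)-3}}{8L},$$
which is strictly increasing for $L\ge1/h$. The next lemma uses the variance at one success probability to bound the traffic at every other.

**Lemma 3.3.** Let $L\ge2+3/h$, and suppose that a loop has $V(q_0)\le\Psi(L)$. Then $\ell(q_0)\le L$. If also $q_0<1$, then $\tau$ is continuous on $(0,1]$ and
$$\tau(q)\ge\frac1{qL+T_0}\quad(0<q\le1),\qquad T_0=\frac1h\log\frac1{1-q_0}.$$

*Proof.* Put
$$Y=V(q_0)\ell(q_0),\qquad D=1+h^{-1}\log^+(8Y/\sigma^2),\qquad L_1=D+1+3/h.$$
Comparison with an integral gives
$$\sum_{d\ge0}\min\{1,e^{-h(d-x)/3}\}\le x+1+3/h\qquad(x\ge0).\tag{6}$$
Apply Lemma 3.2 with $W=(1-q_0)^{N_d}$. Since $\mathbf E[W|z_d|^2]\le Y$, we obtain $\mathbf EW\le e^{-h(d-D)/3}$. By (6), $\ell(q_0)\le L_1$.

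If $8Y\le\sigma^2$, then $L_1=2+3/h\le L$. Otherwise $\Psi(L_1)=Y/L_1\le V(q_0)\le\Psi(L)$, and again $L_1\le L$.

Now let $q_0<1$. For an integer $i\ge0$, take $W=\mathbf 1\{N_d\le i\}$. Then $W\le e^{hiT_0}(1-q_0)^{N_d}$, so Lemma 3.2 gives
$$\mathbf P(N_d\le i)\le e^{-h(d-D-iT_0)/3}.$$
By (6), $\sum_d\mathbf P(N_d\le i)\le L+iT_0$. Since $(1-q)^N=\sum_{i\ge N}q(1-q)^i$,
$$\ell(q)=\sum_{i\ge0}q(1-q)^i\sum_{d\ge0}\mathbf P(N_d\le i)\le L+T_0\frac{1-q}q.$$
The series converges uniformly on compact subsets of $(0,1]$, and $\ell\ge1$. Both claims about $\tau$ now follow from (4). ∎

### 3.3 A Congested Steady State

**Lemma 3.4.** Suppose that every $\tau_j$ is positive and continuous on $(0,1]$. Let $0<q^*\le1-e^{-h}$, and suppose that $(1-\tau_j(q))^{M-1}\le q^*$ for all $j$ and all $q\le q^*$. Then there is a steady state in which every loop has infinite variance.

*Proof.* Let $q_-=\min\{q^*,\min_j(1-p_{\alpha,j})^{M-1}\}>0$. The right side of (3) maps $[q_-,q^*]^M$ continuously into itself. By Brouwer's theorem it has a fixed point $q$.

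Each $\ell_j(q_j)$ is finite because $\tau_j>0$. Since $N_d\le d$ and $1-q_j\ge e^{-h}$, (2) shows that each term with $d\ge1$ in the series for $V_j(q_j)$ is at least $\sigma^2e^{-h}$. ∎

We can now give the lower bound for a network of any size.

**Proposition 3.5.** Let $L\ge2+3/h$ and $T=h^{-1}\log\big(1+L/(M-1)\big)$. Suppose that some $q^*\in(0,1-e^{-h}]$ satisfies $q^*L+T\ge1$ and
$$\Big(1-\frac1{q^*L+T}\Big)^{M-1}\le q^*.\tag{7}$$
Then every design with a steady state of variance at most $\Psi(L)$ has a steady state in which every loop has infinite variance.

*Proof.* Let $q^0$ be the given steady state. By Lemma 3.3 and (4), $\tau_i(q_i^0)\ge1/L$ for all $i$. Hence
$$1-q_j^0\ge1-(1-1/L)^{M-1}\ge\frac{M-1}{L+M-1},$$
where we used $(1-x)^m\le1/(1+mx)$. The second part of Lemma 3.3 therefore applies to every loop, with $T_0\le T$. It gives $\tau_j(q)\ge1/(q^*L+T)$ for $q\le q^*$. By (7), Lemma 3.4 applies. ∎

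### 3.4 Proof of Theorem 3.1, Part 1

Define
$$y=\log(\Gamma/c)=\sqrt c-\tfrac12\log c+\tfrac h4-\tfrac12,\qquad G(\xi)=-(M-1)\log\Big(1-\frac h{y+\xi}\Big).$$
Uniformly for $|\xi|\le(\log c)^2$, we have $y+\xi=\sqrt c+O((\log c)^2)$. Expanding the logarithm to second order gives
$$G(\xi)=\frac c{y+\xi}+\frac h2+o(1)=2\sqrt c-y-\xi+\frac h2+o(1).$$
Since $2\sqrt c=2y+\log c-h/2+1$, this becomes
$$G(\xi)=\log\Gamma+1-\xi+o(1),\qquad|\xi|\le(\log c)^2.\tag{8}$$

Take $\beta=1-\varepsilon/2$, $L=\beta\Gamma/h$ and $q^*=1/(\beta\Gamma)$ in Proposition 3.5. Then $L/M=\beta e^y$, so
$$h(q^*L+T)=y+1+\log\beta+o(1).$$
By (8), the left side of (7) equals $(1+o(1))\beta/\Gamma$. This is less than $q^*$ for large $M$, because $\beta<1$. The other hypotheses hold since $L,T\to\infty$ and $q^*\to0$. Finally, $\log\Psi(L)=(1+o(1))\beta\Gamma>(1-\varepsilon)\Gamma$. ∎

### 3.5 Constant Thresholds

A constant threshold cannot space out the events of a sensor whose error is already large. This leads to a much higher bound.

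**Proposition 3.6.** Under Assumption 2.1, there is a constant $K>0$, depending only on the plant, such that the following holds for large $M$. If a safe design uses a common constant threshold $\Delta$ and a common $p_\alpha$, then each of its steady states has $\log V\ge Ke^c/c$.

*Proof.* Put $q^*=\exp(-c+h+e^h)$ and $L=1/(3Mq^*)$. It suffices to rule out a steady state of variance at most $\Psi(L)$. Suppose that one exists.

As in Proposition 3.5, its cycles have mean length at most $L$, and $\tau$ is positive and continuous. By Markov's inequality, the path exceeds $\Delta$ by delay $2L$ with probability at least $1/2$. Hence
$$\Delta^2\le2\sum_{d\le2L}\mathbf E|z_d|^2\le L^{O(1)}e^{2hL}.$$
Let $U$ be the last delay at which $|z_d|\le\Delta$. A union bound using (1) gives $\mathbf P(U\ge d)=O(\Delta e^{-hd/2})$. Thus $\mathbf EU\le2L+O(\log L)\le3L$.

Every delay after $U$ is an event, so $\ell(q)\le3L+1/(p_\alpha q)$. It follows that $\tau(q)\ge p_\alpha-3Lq$.

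Given the path, the cycle survives delay $d$ with probability at least $(1-p_\alpha)^d$. Finite variance and (2) therefore force $1-p_\alpha<e^{-h}$. For $q\le q^*$ we obtain
$$(1-\tau(q))^{M-1}\le(e^{-h}+1/M)^{M-1}\le q^*.$$
Lemma 3.4 now contradicts safety. ∎

## 4 Event-Triggering Policy Synthesis

We prove part 2 of Theorem 3.1. We first analyze a policy with thresholds $0$ and $\infty$, and then replace these by finite positive values.

### 4.1 Spaced-Retry Policy

Let $\beta=1+\varepsilon/2$, and set
$$L=\lceil\beta\Gamma/h\rceil,\qquad T=y/h,\qquad p_\alpha=1-1/L,\qquad\mathcal D=\{L+\lceil iT\rceil:i\ge0\}.$$
We take $M$ large enough that $1<T<L-1$. The policy declares an event exactly at the delays in $\mathcal D$. Write $\Phi(q)=(1-\tau(q))^{M-1}$.

**Lemma 4.1.** For large $M$, this policy satisfies
$$\tau'<0\ \text{ on }(0,1],\qquad\Phi(q)>q\ \text{ on }(0,\tfrac12],\qquad\Phi'<1\ \text{ on }[\tfrac12,1].\tag{9}$$

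*Proof.* Let $s=p_\alpha q$ and $f_i=\lceil iT\rceil-iT\in[0,1)$. The cycle ends at delay $L+\lceil iT\rceil$ with probability $s(1-s)^i$. Hence $\tau(q)=p_\alpha/H(s)$, where
$$H(s)=sL+(1-s)T+s^2\sum_{i\ge0}(1-s)^if_i.$$
The last term is nonnegative, and its derivative lies in $[-1,2]$. Thus $0<H'\le L+2$, which gives $\tau'<0$. We also obtain
$$\tau(q)\le\frac1{q(L-T)+T}.\tag{10}$$
For $q\ge1/2$, it follows that $\Phi'\le M(L+2)\tau^2=O(M/L)=o(1)$.

For the middle claim, put $\xi=hq(L-T)$. By (10), $\Phi(q)\ge e^{-G(\xi)}$. Also $\log q=\log\xi-\log(\beta\Gamma)+o(1)$. Since $\beta>1$, the inequality $\Phi(q)>q$ holds wherever $G(\xi)+\log\xi\le\log\Gamma+o(1)$. We consider three ranges.

- For $0<\xi\le(\log c)^2$, this bound follows from (8) and $1-\xi+\log\xi\le0$.
- For $(\log c)^2\le\xi\le c^2$, we use that $G$ decreases. Then $G(\xi)+\log\xi\le\log\Gamma+1-(\log c)^2+2\log c+o(1)$, which is less than $\log\Gamma$.
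- For $\xi\ge c^2$, we have $G(\xi)\le2/c$. Hence $\Phi(q)>1/2\ge q$ directly. ∎

These inequalities imply that the steady state is unique. By (3), $q_j(1-\tau(q_j))$ has the same value for all $j$. This expression is strictly increasing in $q_j$, so all the $q_j$ are equal. Their common value solves $q=\Phi(q)$. By (9) and $\Phi(1)\le1$, there is exactly one solution, and it exceeds $1/2$.

At this solution, (10) gives $1-q\le M\tau(q)\le M/(q(L-T))$. Hence $q\to1$ and $1-q\le(1+o(1))M/L$. The probability $p_l=1-p_\alpha q$ of losing an event therefore satisfies
$$p_l\,e^{hT}\le(1+o(1))\frac ML\,e^y\le\frac{1+o(1)}\beta<\beta^{-1/2}.\tag{11}$$

### 4.2 Proof of Theorem 3.1, Part 2

Fix a large $M$. For small $\eta>0$, use the thresholds
$$\Delta_d=\begin{cases}\eta,&d\in\mathcal D\ \text{ or }\ d\ge1/\eta,\\1/\eta,&\text{otherwise.}\end{cases}$$
Let $K_d^\eta$ count the events along the path up to delay $d$, and let $K_d=|\mathcal D\cap[1,d]|$. For each $d$, $K_d^\eta\to K_d$ almost surely as $\eta\to0$.

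Given the past, $|z_d|\le\eta$ has probability at most $\eta/\sigma$. Conditioning successively at the delays in $\mathcal D$ gives
$$\mathbf E\,t^{K_d^\eta}\le(t+\eta/\sigma)^{K_d},\qquad0\le t\le1.\tag{12}$$

*Uniqueness.* The mean cycle length is the series $\sum_d\mathbf E\,t^{K_d^\eta}$ evaluated at $t=1-p_\alpha q$. Each term is a polynomial of degree at most $d$ that converges to $t^{K_d}$. Since $K_d$ grows linearly, (12) dominates the series on every complex disc $|t|\le t_0<1$ for small $\eta$. The series therefore converges locally uniformly in the unit disc to $\sum_d t^{K_d}$, and so does its derivative.

All steady states lie in $[q_-,1]^M$, where $q_-=(1-p_\alpha)^{M-1}>0$. On $[q_-,1]$, the functions $\tau,\Phi$ and their derivatives converge uniformly to those of Section 4.1. The strict inequalities (9) thus persist on this interval for small $\eta$. The steady state is again unique, and it converges to that of Section 4.1.

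*Variance.* By (11), we can take $\eta$ so small that
$$\bar p:=(p_l^2+\eta/\sigma)^{1/2}\le e^{-hT}\beta^{-1/2}.$$
A centered Gaussian vector satisfies $\mathbf E|z|^4\le3(\mathbf E|z|^2)^2$. The Cauchy–Schwarz inequality and (12) then give
$$\mathbf E\big[|z_d|^2p_l^{K_d^\eta}\big]\le\sqrt3\;\mathbf E|z_d|^2\;\bar p^{\,K_d}.$$
Now use $K_{L+m}=\lfloor m/T\rfloor+1\ge m/T$, together with $\ell\ge1$ and (2):
$$V\le\sqrt3\,C_A\,e^{hL}\Big(L^{2n+1}+\sum_{m\ge0}(L+m)^{2n}\beta^{-m/(2T)}\Big)\le e^{hL}L^{O(1)}.$$
Thus $\log V\le(1+o(1))\beta\Gamma<(1+\varepsilon)\Gamma$.

*The test (5).* For $d\ge1/\eta$, the ratio $\pi_{(I,d+1)}/\pi_{(I,d)}$ is at most $p_l+\eta/\sigma$. By (11), $p_l\to0$ as $M\to\infty$. Hence (5) holds for large $M$ and small $\eta$. ∎

**Remark 4.1 (Role of the State).** This policy makes almost no use of the size of the error. At the precision of Theorem 3.1, knowledge of the delay is enough to attain the optimum.

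## 5 The Coupled Network

We now drop Assumption 2.1. The plants are scalar, with $A=e^{h/2}$, $h=c/M$ and $R_w=1$. The load $c$ is fixed and $M$ is large, so that $h\le1$. All errors are zero at time $0$.

The loops use a common constant threshold $\Delta$ and a common persistence probability, written $\alpha\in(0,1]$. A loop is *active* in a slot if it declares an event. Let $V=\limsup_k\mathbf E\,\tilde x_k^2$, and let $W_M(c)$ be its infimum over $\Delta$ and $\alpha$.

**Theorem 5.1.** There is an absolute constant $c_0$ such that, for every $c\ge c_0$ and all $M\ge M_0(c)$,
$$\frac{e^c}{7c}\le\log\frac{W_M(c)}M\le15\,c\,e^c.$$

For comparison, a round-robin schedule gives $V\le Me^c/c$.

Let $U$ again be the last delay at which a path satisfies $|z_d|\le\Delta$, and put $\lambda=2\log(2\sqrt h\,\Delta+4)$. Lemma A.1 in the appendix shows that
$$\mathbf EU\le\frac{\lambda+2}h,\qquad hV\ge\frac{h\Delta^2/2-\lambda-3}{2\lambda+7}.\tag{13}$$

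### 5.1 Proof of the Lower Bound

Suppose that $V<\infty$ and $c\ge4$. Let $\mathcal E$ be the event that the first path of every loop satisfies $|z_d|>(1+\Delta)A^d$ for all $d\ge1$. By Lemma A.1, $\mathbf P(\mathcal E)>0$. On $\mathcal E$, the squared error of loop 1 is at least $e^{ht}$ at time $t$ unless it has delivered a packet.

*Step 1: the persistence probability.* Given $\mathcal E$, loop 1 makes no attempt in the first $t$ slots with probability $(1-\alpha)^t$. No loop delivers in these slots with probability $(1-M\alpha(1-\alpha)^{M-1})^t$. Finite variance therefore requires
$$1-\alpha\le e^{-h},\qquad M\alpha(1-\alpha)^{M-1}\ge1-e^{-h}.$$
Since $1-e^{-h}\ge h/2$, these imply $c/(2M)\le\alpha\le2\log M/(M-1)$. They also give $g:=-M\log(1-\alpha)\ge c$.

Put $m=\lfloor1/\alpha\rfloor\le M/2$ and $r=\alpha(1-\alpha)^{M-m-1}$. For large $M$ we have $(1-\alpha)^{-m-1}\le3$. Since $M\alpha\le g$,
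$$Mr\le3ge^{-g}\le\tfrac14.\tag{14}$$

*Step 2: a coupling.* When at most $m$ loops are inactive, each loop delivers with probability at most $r$. Generate the outcome of slot $k$ from an independent uniform variable $\omega_k\in[0,1)$. In such slots we can arrange that loop $j$ delivers only if $\omega_k\in[(j-1)r,jr)$.

Attach to slot $k$ an independent path, to be used by the loop that delivers in that slot, if there is one. Let $U_k$ be its value of $U$, and define
$$Y_k=U_k\mathbf 1\{\omega_k<Mr\},\qquad Q_k=\#\{1\le i<k:Y_i\ge k-i\}.$$
Suppose that $\mathcal E$ holds, and that $\omega_k\ge r$ and $Q_k\le m$ for all $k\le t$. We claim that at most $m$ loops are inactive in each of these slots.

Indeed, a loop that is inactive in slot $k$ last delivered in some slot $i<k$ with $U_i\ge k-i$. By induction, $\omega_i<Mr$. Distinct loops give distinct values of $i$, so at most $Q_k\le m$ loops are inactive. This proves the claim. Since $\omega_k\ge r$, loop 1 does not deliver up to time $t$.

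*Step 3: persistence of congestion.* Condition on $\omega_k\ge r$ for all $k\le t$, an event of probability $(1-r)^t$. The $Y_k$ remain independent. Each $Q_k$ is a sum of independent indicators with mean at most $Mr\,\mathbf EU$.

Suppose that $Mr\,\mathbf EU\le1/(2\alpha)$. Chernoff's bound then gives $\mathbf P(Q_k>m)\le e^{-1/(6\alpha)}$. Harris's inequality [17,18] states that decreasing events in independent real random variables are positively correlated. Applying it to the events $\{Q_k\le m\}$, we obtain for loop 1
$$\mathbf E\,\tilde x_t^2\ge\mathbf P(\mathcal E)\Big[e^h(1-r)\big(1-e^{-1/(6\alpha)}\big)\Big]^t.$$
Here $h\ge4/M$, $r\le1/(4M)$ and $e^{-1/(6\alpha)}=o(1/M)$. The bracket exceeds one for large $M$, which contradicts $V<\infty$.

Thus $Mr\,\mathbf EU>1/(2\alpha)$. By (13) and (14),
$$\lambda+2>\frac c{2(M\alpha)(Mr)}\ge\frac{c\,e^g}{6g^2}\ge\frac{e^c}{6c}.$$
Since $\sqrt h\,\Delta=\frac12e^{\lambda/2}-2$, the second part of (13) gives
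$$\log(V/M)\ge\lambda-\log\lambda-\log c-O(1),$$
with an absolute constant. For large $c$, this is at least $e^c/(7c)$. ∎

### 5.2 Proof of the Upper Bound

Choose
$$g=c+2,\qquad\alpha=1-e^{-g/M},\qquad L=\lceil2Me^g\rceil,\qquad\Delta^2=4e^{hL}/h,$$
and put $\theta=1-e^g/M$. Give each loop its own sequence of independent paths, one for each cycle.

Call a path *long* if $|z_d|\le\Delta$ for all $d\le L$. The sequence $z_d^2$ is a submartingale with $\mathbf Ez_L^2\le e^{hL}/h$. By Doob's inequality, a path is long with probability at least $3/4$.

*Step 1: the waiting time.* Condition on the history up to time $t$ and on the current path of loop 1. Suppose that this path exceeds $\Delta$ in modulus throughout the next $s$ slots. We show that
$$\mathbf P(\text{loop 1 does not deliver in these slots})\le Ce^{-(c+1)s/M},\qquad C=\exp(2e^g).\tag{15}$$

Condition further on all paths. Give a slot weight $0$ if loop 1 delivers, weight $\theta$ if another loop delivers, and weight $1$ otherwise. If loop 1 and $x$ other loops are active, the expected weight is
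$$1-\alpha(1-\alpha)^x\big(1+(1-\theta)x\big)\le1-\alpha,$$
because convexity gives $e^{gx/M}\le1+xe^g/M$. The product of the $s$ weights therefore has mean at most $e^{-gs/M}$.

Let $b=\lfloor s/L\rfloor+1$. Among the paths of loop $j$ that are unused at time $t$, let $R_j$ be the index of the $b$th long one. Fewer than $b$ long cycles fit in $s$ slots, so loop $j$ delivers at most $R_j$ times. Given all paths, the probability in (15) is thus at most
$$e^{-gs/M}\prod_{j\ne1}\theta^{-R_j}.$$
Now average over the unused paths. The $R_j$ are independent sums of $b$ geometric variables with success probability at least $3/4$. For large $M$,
$$\mathbf E\,\theta^{-R_j}\le\Big(\frac3{4\theta-1}\Big)^b\le\exp(2be^g/M).$$
Since $2be^g\le2e^g+s/M$, this proves (15).

*Step 2: the variance.* Consider a cycle of loop 1 that starts at a given time, and fix a delay $d$. Let $v\le d$ be the last delay up to $d$ with $|z_v|\le\Delta$. We split according to $i=\lfloor(d-v)/M\rfloor$.

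By (15), given the path, the cycle survives delay $d$ with probability at most $Ce^{-(c+1)i}$. The path also visits $[-\Delta,\Delta]$ at a delay in $(d-(i+1)M,d]$. Such a visit has probability at most $\mathbf P(U>d-(i+1)M)$. Conditioned on the path up to the first such visit, the mean of $z_d^2$ is at most $e^{c(i+1)}(\Delta^2+1/h)$.

The expected contribution of the cycle at delay $d$ is therefore at most
$$J_d=Ce^c(\Delta^2+1/h)\sum_{i\ge0}e^{-i}\,\mathbf P\big(U>d-(i+1)M\big).$$
Summing over $d$ gives
$$\sum_dJ_d\le3Ce^c(\Delta^2+1/h)(\mathbf EU+M).$$

A cycle starts at any given positive time with probability at most $\alpha\le g/M$. The initial cycle contributes at most $J_k$ at time $k$, and $J_k\to0$. Hence $V\le(g/M)\sum_dJ_d$.

Finally, use (13), $\lambda\le hL+5$ and $hL\le2ce^g+1$. We obtain
$$\log(V/M)\le2(c+1)e^{c+2}+O(c).$$
Since $2e^2<15$, this is at most $15ce^c$ for large $c$. ∎

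## 6 Example

We take the plant $A=1.5$, $R_w=1$ used in [1], with $M=50$ loops and one slot per sampling period. A round-robin schedule has a time-averaged error variance of about $5\times10^{15}$.

Consider the policy of Example 2.1 with $L=300$ and $p_\alpha=0.9$. Equation (3) has a solution $q\approx0.819$. There the ratio in (5) is about $0.263$, below the required $0.308$, and the variance is about $10^{103}$. The equation also has a solution near $q=10^{-49}$, with infinite variance. This design passes the test but is not safe.

To bound the cost of repairing it, apply Proposition 3.5 with $L=4000$ and $q^*=1.5\times10^{-4}$. Then $T\approx5.444$, and the left side of (7) is about $1.42\times10^{-4}$. Every safe design for this network therefore has variance greater than $\Psi(4000)>10^{1400}$.

## 7 Conclusions

Under Bianchi's assumption, we have determined the least variance that can be guaranteed for a large network of identical unstable plants when every steady state must be stable. It is doubly exponential in the square root of the load. Delay-dependent thresholds attain it, and no other local rule that restarts at deliveries and has persistence probability below one improves the leading term of its logarithm. For scalar plants with constant thresholds, a doubly exponential cost also occurs in the coupled network.

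Two questions remain. The first is the effect of retransmissions within a sampling period. The second is the performance of delay-dependent thresholds in the coupled network. There the loops may synchronize in ways that the decoupled model cannot represent, so neither part of Theorem 3.1 transfers automatically.

## Appendix A: Properties of the Scalar Path

**Lemma A.1.** In the setting of Section 5, both inequalities in (13) hold. Moreover, with positive probability, $|z_d|>(1+\Delta)A^d$ for all $d\ge1$.

*Proof.* The variance of $z_d$ is $s_d^2=(e^{hd}-1)/(e^h-1)$. It is at most $e^{hd}/h$, and it is at least $e^{hd}/(4h)$ when $hd\ge1$.

Write $z_{d+m}=A^m(z_d+S_m)$, where $S_m=\sum_{i=1}^mA^{-i}w_{d+i}$. The variable $S^*=\sup_m|S_m|$ is independent of $z_d$. Doob's $L^2$ inequality gives $\mathbf ES^*\le2/\sqrt h$. Taking $d=1$ proves the last claim, since $z_1$ is Gaussian and $S^*$ is finite.

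If $U\ge d$, then $|z_d|\le\Delta+S^*$. For $hd\ge\lambda>1$, it follows that
$$\mathbf P(U\ge d)\le\frac{\Delta+2/\sqrt h}{s_d}\le e^{(\lambda-hd)/2}.$$
Bounding the other probabilities by one and summing over $d\ge1$ gives $\mathbf EU\le(\lambda+2)/h$.

For the second inequality, assume $V<\infty$ and fix $k$. Let $X_0=\tilde x_k$ and $X_{i+1}=AX_i+w_{k+i}$. Put $N=\lceil(\lambda+2)/h\rceil\le(\lambda+3)/h$. Let $\nu$ be the first $i\in\{1,\dots,N\}$ with $|X_i|>\Delta$, or $N$ if there is none.

For $i<\nu$, no event has occurred since time $k$, so $X_i=\tilde x_{k+i}$. Also
$$\mathbf P(|X_\nu|\le\Delta)\le\mathbf P(|X_N|\le\Delta)\le\Delta/s_N\le1/e.$$
Optional stopping and $A^2-1\le2h$ now give
$$\frac{\Delta^2}2\le\mathbf EX_\nu^2\le\mathbf E\,\tilde x_k^2+\sum_{i=0}^{N-1}\big(2h\,\mathbf E\,\tilde x_{k+i}^2+1\big).$$
Letting $k\to\infty$ yields $\Delta^2/2\le V+N(2hV+1)$. Multiplying by $h$ and using $hN\le\lambda+3$ completes the proof. ∎
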